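# The Robustness of Every Interpolating Classifier Is Limited by Its Memory per Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—Amsaleg et al. showed that in local intrinsic dimensionality (LID) $\ell$, a relative perturbation of $1-k^{-1/\ell}$ turns the $k$-nearest neighbor of a test point into its nearest neighbor, by expectation. They conjectured a similar trend for deep networks and other classifiers. We determine the exact form of this trend for Euclidean data with overlapping classes. Consider any learner that fits its training set and retains $b$ nats per example of a target class. Let $\delta$ be the perturbation needed to send a random test point into that class, relative to the distance within which one example of the class is expected. As the sample size and then $\ell$ grow, the attainable distributions of $\delta$ are precisely those with $\mathbb E\ln\frac1{1-\delta}\le b/\ell$. In particular, the largest possible mean perturbation is $1-k^{-1/\ell}$ with $k=e^b$. Nothing is assumed about the architecture, the training method or the representational dimension, and no manifold or concentration assumption is made. The proof rests on a new structure theorem for slowly expanding sets in high dimension.**

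## I. Introduction

A small change to an input can often make a trained classifier output a class of the attacker's choosing [1]. Amsaleg et al. [2] related this effect to the local intrinsic dimensionality $\ell$ of the data. In their analysis, a test point that moves toward its $k$-nearest neighbor ($k$-NN) by a proportion $1-k^{-1/\ell}$ of the distance acquires that neighbor as its 1-NN, by expectation. They asked whether a quantitative law of this kind exists for other models, and conjectured that the trend persists for deep neural networks.

Without a restriction on the model, no such law can hold. A classifier may predict the target class only at the training examples of that class, and the attacker must then travel the whole distance. Such a classifier, however, stores its examples with infinite precision. This paper shows that memory is the only way to avoid the effect, and finds its exact price.

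Suppose that a learner fits its training set and retains $b$ nats of information per example of the target class. Let $\delta$ be the relative perturbation needed at a random test point. We prove that, asymptotically,

$$\mathbb E\,\ln\frac1{1-\delta}\ \le\ \frac b\ell ,\tag{1}$$

and that every distribution of $\delta$ satisfying (1) is attained by some learner. Three consequences follow.

1) If $b=o(\ell)$, almost every test point can be sent to the target class by a vanishing relative perturbation. This holds even if the classifier rarely predicts that class.
2) The largest possible mean of $\delta$ is $1-e^{-b/\ell}$. This is the formula of [2], with the neighbor rank $k$ replaced by $e^b$.
3) The largest fraction of test points that can resist a relative perturbation $s$ is $\min\{1,\ b/(\ell\ln\frac1{1-s})\}$. For instance, protecting all test points up to $s=1/2$ costs one bit per example per intrinsic dimension.

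The proof considers the distribution of a random training example given the model, and spreads it by the heat flow until it matches the test distribution. Write its density relative to the test distribution as $e^{\ell\lambda}$. Roughly speaking, mass moves at speed $\|\nabla\lambda\|/2$ while $\lambda$ falls at rate $\|\nabla\lambda\|^2/2$. We show that $\|\nabla\lambda\|$ is essentially at least $e^\lambda$ wherever $\lambda>0$, so that the distance traveled is at most $1-e^{-\lambda}$.

If the model locates each example in a separate ball, this gradient bound is a form of the isoperimetric inequality. The difficulty is that a model might merge many examples into large, intricate regions with little boundary. We rule this out by showing that every such region, slightly enlarged, contains much of a large patch with a short description. A random sample cannot be unusually dense on any of these patches.

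Section II reviews earlier work and the LID model. Section III proves the bound, and Section IV shows that it is attained. Section V discusses the implications and limits of the result.

## II. Background

### A. Adversarial perturbation

The analysis of [2] was extended to retrieval in [3]. Furon [4] found the limiting distribution of the perturbation needed to change the neighbor rank of a data point. These results, like those of [5], concern nearest-neighbor methods. Bounds for arbitrary classifiers follow from concentration of measure [6], [7], but they need a concentrated distribution and a decision region of appreciable mass.

Belkin, Hsu and Mitra [8] observed that interpolating noisy labels makes adversarial examples dense. Paleka and Sanyal [9] quantified this for every interpolating classifier and every compactly supported distribution. Their attacker moves all the way to a mislabeled example, which corresponds to a relative perturbation of order 1. They show that their bound is almost tight unless the learner is restricted.

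Model size enters through the law of robustness of Bubeck and Sellke [10]. On isoperimetric data in $\mathbb R^d$, a model with $p$ parameters that fits $n$ noisy labels has Lipschitz constant at least about $\sqrt{nd/p}$. There are versions for discontinuous classifiers [11] and log-concave data [12]. For arbitrary bounded data, Wu, Huang and Zhang [13] proved two separate bounds, of orders $\sqrt{n/p}$ and $n^{1/d}$. In these works, the bounds that depend on model size are at the scale of the whole distribution, and the bound at the nearest-neighbor scale does not depend on model size. Inequality (1) describes what happens below the nearest-neighbor scale, at typical test points, with the exact dependence on memory.

We measure memory by mutual information, as in [14], [15]. The use of heat flow to compare transport distance with entropy is due to Otto and Villani [16].

### B. Intrinsic dimensionality

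Let $\mu$ be a probability measure on $\mathbb R^d$, and let $F_x(r)=\mu(B(x,r))$, where $B(x,r)$ is the closed Euclidean ball.

**Definition 1:** The distribution $\mu$ *has LID* $\ell\in(0,\infty)$ if, for $\mu$-almost every $x$,

$$\lim_{r\to0^+}F_x(tr)/F_x(r)=t^\ell\quad\text{for all }t>0 .$$

By the representation theorem of [17], this holds whenever the quantity $\mathrm{ID}^*_{F_x}$ of [2] equals $\ell$ almost everywhere. We use the following result from geometric measure theory.

**Theorem 1 (Preiss [18]):** If $\mu$ has LID $\ell$, then $\ell$ is an integer, and the following holds for $\mu$-almost every $x$. Every sequence $r_j\to0$ has a subsequence along which the measures $A\mapsto\mu(x+r_jA)/F_x(r_j)$ converge vaguely to Lebesgue measure on an $\ell$-dimensional linear subspace, normalized so that the unit ball has mass 1.

In the language of [18], Definition 1 makes all tangent measures at almost every point $\ell$-uniform. One of them is then flat, and Preiss's connectedness argument shows that all are. The subspace may depend on the subsequence, so the data need not lie on a manifold.

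### C. Notation

In $\mathbb R^\ell$, we write $|S|$ for Lebesgue measure divided by the volume $\omega_\ell\le(2\pi e/\ell)^{\ell/2}$ of the unit ball. Integrals, densities and entropies on $\mathbb R^\ell$ all refer to this normalized measure. The closed $u$-neighborhood of $S$ is $S^u$. Throughout,

$$R=100\,\ell^3,\qquad B_R=B(0,R)\subset\mathbb R^\ell,\qquad N=|B_R|=R^\ell .$$

In this normalization, Stam's inequality [19] implies that a density $p$ of entropy $h$ satisfies

$$\int\|\nabla p\|^2/p\ \ge\ \ell^2e^{-2h/\ell}.\tag{2}$$

We use standard properties of mutual information [20], in particular that $\sum_iI(X_i;M)\le I(X_1,\dots,X_n;M)$ for independent $X_i$.

## III. Classifier perturbation theorem

A learner receives a training set $\mathcal T_n$ of $n$ i.i.d. examples $(X_i,Y_i)$. It outputs a possibly randomized model $M_n$ in a standard Borel space, which determines a classifier $f_n$ on $\mathbb R^d$. Fix a target class $c$. We make four assumptions.

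1) *Dimensionality.* The test distribution $\mu$ has LID $\ell$.
2) *Overlap.* For some $\eta>0$, we have $\Pr(X_i\in A,\ Y_i=c)\ge\eta\,\mu(A)$ for all Borel sets $A$.
3) *Fit.* The expected number of examples with $Y_i=c$ and $f_n(X_i)\ne c$ is $o(n)$.
4) *Memory $b$.* We have $I(M_n;\mathcal T_n)\le(b+o(1))\,\eta n$.

The second assumption holds under label noise. It also holds when $\mu$ is the data distribution conditioned on a region where class $c$ has probability bounded below. The fourth holds for any model stored in $b\eta n/\ln2$ bits.

As in [2], perturbations are measured against a neighbor distance by expectation. Let

$$v_n(x)=\inf\{r:F_x(r)\ge1/(\eta n)\},\qquad \delta_n(x)=\min\Big\{1,\ \frac{\operatorname{dist}(x,f_n^{-1}(c))}{v_n(x)}\Big\}.$$

We take $\delta_n(x)$ to be jointly measurable in $x$ and $M_n$. We write $\delta_n$ for its value at an independent test point drawn from $\mu$.

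We first prove the structure theorem, then treat data that are uniform on a ball, and finally pass to general $\mu$.

### A. Sets of slow expansion

A ball of radius $1/\theta$ has volume $\theta^{-\ell}$, and enlarging it by a small $u$ multiplies its volume by about $e^{\theta u\ell}$. The next theorem finds, near any set that expands this slowly, a patch of nearly the same volume with a description of polynomial length. It is related to Lieb's theorem [21] that a domain with small lowest eigenvalue meets some ball substantially. Allowing more general patches lets us keep the sharp exponent.

**Theorem 2:** Fix $\theta,\gamma,u>0$. There is a constant $C$ such that, for all large $\ell$, there is a family $\mathcal P$ of at most $\exp(\ell^C)$ probability densities on $\mathbb R^\ell$, each bounded by $(\theta+\gamma)^\ell$, with the following property. For every compact $S\subset B_R$ with $|S|>0$ and $|S^u|\le e^{\theta u\ell}|S|$, some $p\in\mathcal P$ satisfies $\int_{S^{2u}}p\ge1/2$.

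*Proof:* Put $\theta_j=\theta+j\gamma/5$. All constants below, and the threshold for $\ell$, depend only on $\theta,\gamma,u$.

*Step 1: a smooth density concentrated near $S$.* Choose $v,\xi>0$ with $v+3\xi\le u$ and $c_0=\theta_1(v-2\xi)-\theta u>0$. Let $h=\operatorname{dist}(\cdot,S)$. Its Lasry–Lions regularization [22],

$$x\mapsto\sup_z\inf_y\Big\{h(y)+\frac{\|y-z\|^2}{2\xi}-\frac{\|x-z\|^2}{\xi}\Big\},$$

is 1-Lipschitz, lies within $\xi/2$ of $h$, and has a $(2/\xi)$-Lipschitz gradient. Mollifying gives a smooth $\tilde h$ with $|\tilde h-h|\le\xi$, $\|\nabla\tilde h\|\le1$ and $\|\nabla^2\tilde h\|_{\rm op}\le2/\xi$.

Take a smooth increasing $\psi$ with $\psi(x)=\theta_1x$ for $x\le v+\xi$ and $\psi(x)=\theta_1x+2(x+\xi)/u$ for $x\ge u-\xi$. Let $V=\psi\circ\tilde h$. Then $\|\nabla V\|$ and $\|\nabla^2V\|_{\rm op}$ are at most a constant $\Lambda$, and $\|\nabla V\|\le\theta_1$ on $S^v$.

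Let $\nu$ have density proportional to $e^{-\ell V}$. The normalizing integral is at least $e^{-\theta_1\xi\ell}|S|$, so

$$\nu(v<h\le u)\le e^{-\theta_1(v-2\xi)\ell}\,|S^u|/|S|\le e^{-c_0\ell}.$$

Comparing balls centered on a maximal $2u$-separated subset of $S$ gives $|S^{(j+1)u}|\le(j+3)^\ell|S^u|$. Hence, for $j\ge1$,

$$\nu\big(ju<h\le(j+1)u\big)\le e^{-c_0\ell}\big((j+3)e^{-2j}\big)^\ell .$$

Since $\sum_{j\ge1}(j+3)e^{-2j}<1$, for large $\ell$ we obtain

$$\nu(S^v)\ge1-2e^{-c_0\ell},\qquad\int\|\nabla V\|^2d\nu\le\theta_2^2 .\tag{3}$$

*Step 2: a diffusion spreads in bounded time.* Consider the stationary diffusion

$$dX_t=-\nabla V(X_t)\,dt+\sqrt{2/\ell}\;dW_t,\qquad X_0\sim\nu,$$

with transition density $P_t(x,y)$. Define

$$H(t)=-\mathbb E\ln P_t(X_0,X_t),\qquad J(t)=\mathbb E\|\nabla_y\ln P_t(X_0,X_t)\|^2 .$$

The drift and all its derivatives are bounded. So $P_t$ is smooth and has two-sided Gaussian bounds, and its derivatives have Gaussian upper bounds. We may therefore differentiate $H$ for $t>0$ and integrate by parts in the equation $\partial_tP=\ell^{-1}\Delta P+\operatorname{div}(P\nabla V)$. Since $X_t\sim\nu$, (3) gives

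$$H'=J/\ell+\mathbb E\big[\nabla_y\ln P_t(X_0,X_t)\cdot\nabla V(X_t)\big]\ge J/\ell-\theta_2\sqrt J .$$

Let $\varrho=e^{H/\ell}$. By (2) and Jensen's inequality, $\sqrt J\ge\ell/\varrho$. Whenever $\varrho\le1/\theta_3$, it follows that $H'\ge(1-\theta_2/\theta_3)J/\ell$, and so $(\varrho^2)'\ge2(1-\theta_2/\theta_3)$. This cannot persist up to the time $T=1/(\theta_3(\theta_3-\theta_2))$. We fix $t\in(0,T]$ with $H(t)\ge-\ell\ln\theta_3$.

*Step 3: a patch of bounded density.* Let $\Xi=\ln\theta_4-\ell^{-1}\ln P_t(X_0,X_t)$, so that $\mathbb E\,\Xi\ge\ln(\theta_4/\theta_3)>0$. With $Q=e^{-\ell\|X_t-X_0\|}/P_t(X_0,X_t)$, we have

$$\Xi=\ln\theta_4+\|X_t-X_0\|+\ell^{-1}\ln Q .$$

Here $\mathbb EQ=\ell!/\ell^\ell\le1$ and $(\ln_+Q)^2\le Q$. Also, $\|X_t-X_0\|$ has $L^2$ norm at most $\Lambda T+\sqrt{2T}$. Thus $\mathbb E\,\Xi_+^2$ is bounded by a constant, and the Cauchy–Schwarz inequality gives $\Pr(\Xi\ge0)\ge2c_1$ for a constant $c_1>0$.

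Let $\kappa_x$ be the law with density $P_t(x,\cdot)$, and let $E_x=\{y:P_t(x,y)\le\theta_4^\ell\}$. The points $x$ with $\kappa_x(E_x)\ge c_1$ have $\nu$-measure at least $c_1$. By (3), stationarity and Markov's inequality, one of them also satisfies $x\in S^u$ and $\kappa_x(S^u)\ge1-c_1/4$.

Fix this $x$ and write $\kappa_S=\kappa_x$. Let $p_S$ be the density of $\kappa_S$ conditioned on $E_x$. For large $\ell$, we have $p_S\le\theta_4^\ell/c_1\le(\theta+\gamma)^\ell$.

*Step 4: a short description.* Put $\zeta=u\sqrt{c_1}/12$. Consider the Euler scheme with $m$ steps of length $\sigma=t/m$,

$$y_0=x,\qquad y_{j+1}=y_j-\sigma\nabla V(y_j)+\sqrt{2\sigma/\ell}\;\Gamma_j,$$

where the $\Gamma_j$ are the normalized increments of $W$. Its $L^2$ distances $e_j$ from the diffusion started at $x$ satisfy

$$e_{j+1}\le(1+\sigma\Lambda)e_j+\sigma\Lambda(\sigma\Lambda+\sqrt{2\sigma}).$$

So $e_m\le e^{\Lambda T}(\sigma\Lambda+\sqrt{2\sigma})\le\zeta$ for a suitable constant $m$.

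Write $y_m=\Phi(\Gamma)$, with $\Gamma$ standard Gaussian in $\mathbb R^{m\ell}$. The Jacobian with respect to each $\Gamma_j$ is an $\ell\times\ell$ matrix of operator norm at most $e^{\Lambda T}\sqrt{2\sigma/\ell}$. The coefficients of the Hermite expansion of $\Phi$ therefore satisfy

$$\sum_\alpha|\alpha|\,\|\hat\Phi_\alpha\|^2=\mathbb E\|D\Phi\|_{\rm HS}^2\le2Te^{2\Lambda T}.$$

The right side does not depend on $\ell$. Truncating at a constant degree $r$ thus changes $\Phi$ by at most $\zeta$ in $L^2$.

The truncation has $L^2$ norm $O(\ell^3)$ and lies in a fixed space of dimension at most $\ell(m\ell+1)^r$. The ball of that radius has a $\zeta$-net of size at most $\exp(\ell^C)$. Call the nearest element of the net the *code* of $S$.

For each code that occurs, choose one set $S'$ with that code, and put $p_{S'}$ into $\mathcal P$. If $S$ has the same code as $S'$, then $\kappa_S$ and $\kappa_{S'}$ can be coupled at $L^2$ distance at most $6\zeta$. Consequently,

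$$\kappa_{S'}(\mathbb R^\ell\setminus S^{2u})\le c_1/4+(6\zeta/u)^2=c_1/2 .$$

Conditioning on a set of mass at least $c_1$ leaves at most half of the mass outside $S^{2u}$. □

### B. Perturbation and information

Call a pair $(U,M)$ *admissible* if $U$ is uniform on $B_R$ and

$$I(U;M')\le\frac{2\ln K}{N}\quad\text{for every function $M'$ of $M$ with at most $K$ values.}\tag{4}$$

The example to keep in mind is a random member $U$ of a sample of size $N$, together with any model $M$ computed from that sample.

Let $U_t=U+\sqrt{t/\ell}\,\Gamma$, with $\Gamma$ an independent standard Gaussian vector. Let $q_t$ be the conditional density of $U_t$ given $M$, so that $\partial_tq_t=\Delta q_t/(2\ell)$. Define

$$\lambda_t=\ell^{-1}\ln(Nq_t),\qquad D(t)=\mathbb E\|\nabla\lambda_t\|^2 .$$

Inside probabilities and expectations, $\lambda_t$ and its gradient are evaluated at $U_t$. Comparing $B_R$ with its translates shows that the unconditional density of $U_t$ satisfies

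$$\mathbb Eq_t\le1/N,\qquad\|\mathbb Eq_t-N^{-1}\mathbf 1_{B_R}\|_1\le\ell\sqrt t/R .\tag{5}$$

**Lemma 3:** For all $t>0$:

a) $D(t)\le1/t$, and $\nabla^2\lambda_t\succeq-t^{-1}\mathrm{Id}$ everywhere;

b) $\mathbb E\lambda_t+\frac12\int_0^tD\le I(U;M)/\ell$;

c) $\mathbb E(\lambda_t)_-\le(2+\sqrt t)/\ell$.

*Proof:* Differentiating the Gaussian convolution gives

$$\nabla\lambda_t(y)=-t^{-1}\mathbb E[y-U\mid U_t=y,M],$$
$$\nabla^2\lambda_t(y)=\ell t^{-2}\operatorname{Cov}(U\mid U_t=y,M)-t^{-1}\mathrm{Id},$$

which proves a).

De Bruijn's identity reads $\frac d{dt}\mathbb E\lambda_t=-D(t)/2$. Adding noise increases entropy, so $\ell\,\mathbb E\lambda_s\le\ln N-h(U\mid M)=I(U;M)$ for all $s>0$. This proves b).

For c), let $q^*=e^{-\operatorname{dist}(\cdot,B_R)}/(2N)$. Its integral is $\int_0^\infty(R+s)^\ell e^{-s}ds/(2N)\le1$. Now take expectations in

$$\ell(\lambda_t)_-\le q^*/q_t+\ln2+\operatorname{dist}(\cdot,B_R).\qquad\square$$

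The next lemma shows that the flow is close to uniform once its gradient is small.

**Lemma 4:** For every admissible pair, with an absolute constant $C$,

$$\mathbb E\|q_t-N^{-1}\mathbf 1_{B_R}\|_1\le C\big(\sqrt{D(t)}+(1+t)/\ell\big).$$

*Proof:* Take the cubes of a grid of side $w=R/\sqrt\ell$ that meet $B_R$. They lie in $B(0,2R)$. On each cube, take the Neumann eigenfunctions (products of cosines) of frequency at most $\ell/24$. Their total number $m$ satisfies

$$m\le\omega_\ell\Big(\frac{2R}w\Big)^\ell\cdot\frac{\omega_\ell}{2^\ell}\Big(\frac{\ell w}{24\pi}+\sqrt\ell\Big)^\ell\le N\Big(\frac e{12}+\frac{2\pi e}R\Big)^\ell\le2^{-\ell}N .$$

Let $\Pi$ be the orthogonal projection onto their span. Since $\mathbb E\int\|\nabla\sqrt{q_t}\|^2=\ell^2D(t)/4$,

$$\mathbb E\|\sqrt{q_t}-\Pi\sqrt{q_t}\|_2^2\le144\,D(t)+\Pr(U_t\notin B_R).$$

The unit ball of the span has a $(1/\ell)$-net of size at most $(3\ell)^m$. Let $M'$ be the element of the net nearest to $\Pi\sqrt{q_t}$. Then $\|q_t-M'^2\|_1\le2\|\sqrt{q_t}-M'\|_2$. By Jensen's inequality, $q'=\mathbb E[q_t\mid M']$ satisfies $\mathbb E\|q'-M'^2\|_1\le\mathbb E\|q_t-M'^2\|_1$.

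Finally, Pinsker's inequality and (4) give $\mathbb E\|q'-\mathbb Eq_t\|_1\le2\sqrt{2^{-\ell}\ln(3\ell)}$. Combining these estimates with (5) proves the lemma. □

We now use Theorem 2 to obtain the sharp gradient bound.

**Lemma 5:** Fix $\tau,\alpha\in(0,1)$. As $\ell\to\infty$,

$$\Pr\big(\lambda_t\ge\alpha,\ \|\nabla\lambda_t\|\le e^{\lambda_t-\alpha}\big)\to0,$$

uniformly over admissible pairs and $t\in[\tau,1/\tau]$.

*Proof:* Fix $A\ge1$. Choose $\gamma>0$ with $3\gamma\le e^{-\alpha/2}-e^{-3\alpha/4}$. Then choose $u\in(0,\gamma\tau]$ with $2(A+1)u+2u^2/\tau\le\alpha/4$, and put $\zeta=\gamma u/4$.

Let $\theta$ range over the positive multiples of $\gamma$ up to $A+\gamma$. For each, let $\mathcal P_\theta$ be the family given by Theorem 2 for the parameters $(\theta+\gamma,\gamma,u)$, and put $K_\theta=(\theta+2\gamma)^\ell$. Let $\mathcal G$ consist of the zero function and all functions $p/K_\theta$ with $p\in\mathcal P_\theta$. These take values in $[0,1]$.

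We first show that no patch carries much more than its share of mass. Let $g_M\in\mathcal G$ maximize $N\int gq_t-2\int g$. The Donsker–Varadhan inequality, the bound $e^x\le1+2x$ on $[0,1]$, and (4) and (5) give

$$\mathbb E\,g_M(U_t)\le\frac{2\ln|\mathcal G|}N+\frac2N\,\mathbb E\int g_M .$$

The maximum is nonnegative, and $\ln|\mathcal G|$ is at most polynomial in $\ell$. By Markov's inequality, there is a constant $C$ such that, with probability at least $1-1/\ell$ over $M$,

$$N\int gq_t\le2\int g+\ell^C\quad\text{for all }g\in\mathcal G.\tag{6}$$

Fix such an $M$. For $a\in\{\alpha,\alpha+\zeta,\alpha+2\zeta,\dots\}$ and $\theta$ with $\theta+2\gamma\le e^{a-\alpha/2}$, define

$$S=S_{a,\theta}=\{y\in B_R:\ a\le\lambda_t(y)\le a+\zeta,\ \|\nabla\lambda_t(y)\|\le\theta\}.$$

We claim that $\int_Sq_t<e^{-\zeta\ell}$ for large $\ell$. Otherwise, $|S|\ge Ne^{-(a+2\zeta)\ell}$. By Lemma 3a),

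$$\lambda_t\ge a-\theta v-v^2/(2\tau)\quad\text{on }S^v,\text{ for every }v>0.\tag{7}$$

Since $q_t$ has integral 1, taking $v=u$ gives

$$|S^u|\le Ne^{-(a-\theta u-\gamma u/2)\ell}\le e^{(\theta+\gamma)u\ell}|S| .$$

So some $p\in\mathcal P_\theta$ has at least half of its mass in $S^{2u}$. By (7), $\lambda_t\ge a-\alpha/4$ on that set. Applying (6) to $p/K_\theta$ yields

$$e^{(a-\alpha/4)\ell}\le4+2\ell^CK_\theta\le4+2\ell^Ce^{(a-\alpha/2)\ell}.$$

This is false for large $\ell$, uniformly in $a\ge\alpha$. The claim follows.

Now let $y\in B_R$ satisfy $\lambda_t(y)\ge\alpha$ and $\|\nabla\lambda_t(y)\|\le\min\{A,e^{\lambda_t(y)-\alpha}\}$. Round $\lambda_t(y)$ down to a value $a$, and round $\|\nabla\lambda_t(y)\|$ up to a value $\theta$. Since $\zeta\le\alpha/4$,

$$\theta+2\gamma\le e^{a+\zeta-\alpha}+3\gamma\le e^{a-\alpha/2}.$$

Thus $y$ lies in one of the sets $S_{a,\theta}$. Only $O(\ln\ell)$ of them are nonempty, because $q_t\le(e/\tau)^{\ell/2}$. The probability in the statement is therefore at most

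$$\frac1{\tau A^2}+\Pr(U_t\notin B_R)+\frac1\ell+O(\ln\ell)\,e^{-\zeta\ell}.$$

Let $\ell\to\infty$, and then $A\to\infty$. □

For $L>0$, define

$$g_L(s)=\min\Big\{L,\ \ln\frac1{1-s}\Big\}\ \text{ for }0\le s<1,\qquad g_L(s)=L\ \text{ for }s\ge1 .$$

This function is nondecreasing and $e^L$-Lipschitz, and $g_L(1-e^{-x})\le x$ for $x\ge0$.

**Lemma 6:** Let $(U,M)$ be admissible, and let $U'$ be uniform on $B_R$ and independent of $M$. Let $\varphi:\mathbb R^\ell\to[0,1]$ be a 1-Lipschitz function determined by $M$.

a) For every $L>0$,
$$\mathbb E\,g_L(\varphi(U'))\le I(U;M)/\ell+e^L\,\mathbb E\varphi(U)+\varepsilon_L(\ell),$$
where $\varepsilon_L(\ell)$ depends only on $L$ and $\ell$, and tends to 0 as $\ell\to\infty$.

b) For every $s\in(0,1]$, with an absolute constant $C$,
$$\mathbb E\min\{s,\varphi(U')\}\le\mathbb E\varphi(U)+C\sqrt{s\,(I(U;M)+1)/\ell}.$$

*Proof:* a) Fix $\tau,\alpha\in(0,1)$. Let $g$ be a smoothing of $g_L$ with $|g-g_L|\le\alpha$, $0\le g'\le e^L$ and $g''$ bounded. Take smooth cutoffs $\mathbf 1_{[\alpha,\infty)}\le\chi_1\le\mathbf 1_{[0,\infty)}$ and $\mathbf 1_{[-\alpha,\alpha]}\le\chi_2\le\mathbf 1_{[-2\alpha,2\alpha]}$. Put

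$$w(x)=e^{\alpha-x}\chi_1(x)+\alpha^{-1/2}\chi_2(x),\qquad\Psi(x)=\int_{-\infty}^xw .$$

Then $0\le\Psi(x)\le1-e^{-x_+}+6\sqrt\alpha$. We track the quantity

$$G(t)=\mathbb E\,\Theta(U_t,\lambda_t),\qquad\Theta(y,\lambda)=g\big(\varphi(y)+\Psi(\lambda)\big).$$

The heat equation and integration by parts give

$$G'(t)=\mathbb E\int(\Theta+\ell^{-1}\partial_\lambda\Theta)\,\partial_tq_t=-\tfrac12\,\mathbb E\big[\nabla\lambda_t\cdot\nabla(\Theta+\ell^{-1}\partial_\lambda\Theta)\big],$$

where the gradients are taken after substituting $\lambda=\lambda_t(y)$. There are no boundary terms, since $\nabla q_t$ has Gaussian decay.

We have $\nabla\Theta=g'\cdot(\nabla\varphi+w\nabla\lambda_t)$ and $\|\nabla\partial_\lambda\Theta\|=O(1+\|\nabla\lambda_t\|)$. For $t\in[\tau,1/\tau]$, Lemma 3a) then gives

$$G'(t)\le\tfrac12\,\mathbb E\Big[g'\cdot\big(\|\nabla\lambda_t\|-w(\lambda_t)\|\nabla\lambda_t\|^2\big)\Big]+O(1/\ell).$$

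The expression in parentheses is at most $\sqrt\alpha$ when $|\lambda_t|\le\alpha$. It is at most 0 when $\lambda_t\ge\alpha$ and $\|\nabla\lambda_t\|\ge e^{\lambda_t-\alpha}$. The remaining event has probability $o(1)$ by Lemmas 3c) and 5. Its contribution is $o(1)$ by the Cauchy–Schwarz inequality and Lemma 3a). Hence

$$G(1/\tau)\le G(\tau)+e^L\sqrt\alpha/\tau+o(1).$$

At the first endpoint, Lemma 3b) and c) give $\mathbb E(\lambda_\tau)_+\le I(U;M)/\ell+o(1)$. Since $\mathbb E\|U_\tau-U\|\le\sqrt\tau$,

$$G(\tau)\le I(U;M)/\ell+e^L\big(\mathbb E\varphi(U)+\sqrt\tau+6\sqrt\alpha\big)+\alpha+o(1).$$

At the second endpoint, $\Psi\ge0$, Lemma 4 and $D(1/\tau)\le\tau$ give

$$G(1/\tau)\ge\mathbb E\,g_L(\varphi(U'))-CL\sqrt\tau-\alpha-o(1).$$

All error terms are uniform in $(U,M)$ and $\varphi$. Choose $\tau$ small, then $\alpha$ small, and then $\ell$ large.

b) Replace $\varphi$ by $\min\{s,\varphi\}$, and let $A=2(I(U;M)+3)/\ell$. Lemma 3b) and c) give $\int_0^sD\le A$, so $D(t)\le A/s$ for some $t\in(0,s]$.

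The derivative of $\mathbb E\varphi(U_t)$ is $-\frac12\mathbb E[\nabla\varphi\cdot\nabla\lambda_t]$, which is at most $\frac12\sqrt{D(t)}$. Thus $\mathbb E\varphi(U_t)-\mathbb E\varphi(U)\le\frac12\sqrt{sA}$. By Lemma 4, $\mathbb E\varphi(U')-\mathbb E\varphi(U_t)\le Cs(\sqrt{A/s}+2/\ell)$. Adding the two bounds proves b). □

### C. Asymptotic effects for general distributions

From now on $\ell$ is fixed, and $o(1)$ refers to $n\to\infty$.

**Lemma 7:** If $\mu$ has LID $\ell$, there are Borel sets $G_n$ with $\mu(G_n)\to1$ and $\sup_{G_n}v_n\to0$ for which the following hold. They hold uniformly in $z\in G_n$, in $x\in\mathbb R^d$, and in $\rho$ in any compact subset of $(0,\infty)$.

a) $\eta n\,F_z(\rho v_n(z))=\rho^\ell+o(1)$.

b) $\eta n\,\mu\{z'\in G_n:\|x-z'\|\le\rho v_n(z')\}\le\rho^\ell+o(1)$.

c) Let $X$ have law $\mu$ conditioned on $B(z,\rho v_n(z))$. Then $v_n(X)/v_n(z)\to1$ in probability. Also, $(X-z)/v_n(z)$ can be coupled, at mean distance $o(1)$, with a uniform point of the centered ball of radius $\rho$ in some $\ell$-dimensional subspace.

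*Proof:* Definition 1 gives $v_n(z)\to0$ and $\eta nF_z(v_n(z))\to1$ almost everywhere. By Theorem 1, the measures $A\mapsto\eta n\,\mu(z+v_n(z)A)$ approach the compact set of normalized flat measures, in any metric for vague convergence. Choose $G_n$ so that these convergences are uniform on $G_n$.

Along any sequence $z_n\in G_n$, a subsequence of the rescaled measures then converges to a flat measure. The limit gives no mass to spheres, and gives mass $r^\ell$ to every ball of radius $r$ centered in its subspace. This proves a) and the coupling in c). Using radii $1\pm\epsilon$ proves the statement about $v_n(X)$.

For b), choose $z$ in the set in question with $v_n(z)$ within a factor $1+1/n$ of the supremum over that set. The set then lies in $B(x,(1+1/n)\rho v_n(z))$. After rescaling at $z$, the center of this ball stays bounded. A flat measure gives mass at most $\rho^\ell$ to any ball of radius $\rho$, and b) follows. □

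We can now prove the main result.

**Theorem 8:** Under assumptions 1)–4), for every $L>0$,

$$\limsup_{n\to\infty}\ \mathbb E\min\Big\{L,\ \ln\frac1{1-\delta_n}\Big\}\le\frac b\ell+\varepsilon_L(\ell),\tag{8}$$

where $\varepsilon_L(\ell)$ depends only on $L$ and $\ell$, and tends to 0 as $\ell\to\infty$. Moreover, for every $\ell$ and every $s\in(0,1]$, with an absolute constant $C$,

$$\limsup_{n\to\infty}\ \Pr(\delta_n\ge s)\le C\sqrt{\frac{b+1}{s\,\ell}} .\tag{9}$$

*Proof:* Write $M=M_n$. By assumption 2), we can use independent coins to mark some examples of class $c$ so that $\Pr(X_i\in A,\ i\text{ marked})=\eta\mu(A)$. Let $i^*$ be an independent uniform index.

Consider conditioning on $i^*$ being marked with $X_{i^*}=x$. Let $\beta(x)$ be the Kullback–Leibler divergence of the resulting law of $M$ from its unconditional law. Let $\mathrm{err}(x)$ be the resulting probability that $f_n(x)\ne c$.

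The information that $M$ carries about the location and mark of example $i^*$ is at least $\eta\int\beta\,d\mu$. By independence of the examples, it is at most $I(M;\mathcal T_n)/n$. Together with assumptions 3) and 4), this gives

$$\int\beta\,d\mu\le b+o(1),\qquad\int\mathrm{err}\,d\mu=o(1).\tag{10}$$

*Localization.* Fix $z\in G_n$. Let $\mu_z$ be $\mu$ conditioned on $B(z,Rv_n(z))$, and let $\mathcal J$ be the set of marked indices whose points lie in this ball. Each index belongs to $\mathcal J$ with a probability $\pi$ satisfying $n\pi=N+o(1)$.

Condition on $i^*\in\mathcal J$. Then $|\mathcal J|-1$ is binomial with parameters $n-1$ and $\pi$. Given $\mathcal J$, the index $i^*$ is uniform on $\mathcal J$ and independent of the data and of $M$, and the points $(X_i)_{i\in\mathcal J}$ are i.i.d. with law $\mu_z$. So every function $M'$ of $M$ with $K$ values satisfies

$$I(X_{i^*};M')\le I(X_{i^*};M'\mid i^*,\mathcal J)\le\mathbb E\,\frac{\ln K}{|\mathcal J|}\le\frac{\ln K}{n\pi}.$$

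We also have $I(X_{i^*};M)\le\int\beta\,d\mu_z$, since mutual information is at most the mean divergence from any fixed law.

Identify the subspace of Lemma 7c) with $\mathbb R^\ell$. Using independent randomness, couple $(X_{i^*}-z)/v_n(z)$ with a uniform point $U\in B_R$. By data processing, $(U,M)$ is admissible for large $n$, and $I(U;M)\le\int\beta\,d\mu_z$. The function

$$\varphi(y)=\min\big\{1,\ \operatorname{dist}(z+v_n(z)y,\ f_n^{-1}(c))/v_n(z)\big\}$$

is 1-Lipschitz, and $\mathbb E\varphi(U)\le\int\mathrm{err}\,d\mu_z+o(1)$.

By Lemma 7c), an independent test point $X'\sim\mu_z$ can be coupled with $U'$ so that $\mathbb E|\delta_n(X')-\varphi(U')|=o(1)$, uniformly in $M$. Conditioning on $i^*\in\mathcal J$ changes the law of $M$ in total variation by at most

$$\tfrac12\,\mathbb E\Big|\frac{|\mathcal J|}{n\pi}-1\Big|\le N^{-1/2}\le\frac1\ell ,$$

where the expectation is unconditional. Lemma 6a) therefore gives, under the unconditional law of $M$,

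$$\int\mathbb E\,g_L(\delta_n(x))\,\mu_z(dx)\le\int\Big(\frac\beta\ell+e^L\,\mathrm{err}\Big)d\mu_z+\varepsilon_L(\ell)+\frac L\ell+o(1).\tag{11}$$

*Averaging.* By Lemma 7a) and b), the measure $\int_{G_n}\mu_z\,\mu(dz)$ is at most $(1+o(1))\mu$. Its mass tends to 1, so it converges to $\mu$ in total variation. Integrate (11) over $z\in G_n$ and use (10). Absorbing $L/\ell$ into $\varepsilon_L(\ell)$ gives (8).

The same argument with Lemma 6b) and Jensen's inequality gives

$$\limsup_{n\to\infty}\mathbb E\min\{s,\delta_n\}\le C\sqrt{s(b+1)/\ell}+s/\ell .$$

Markov's inequality then gives (9). □

**Corollary 9:** There is a universal function $\varepsilon(\ell)\to0$ such that, under assumptions 1)–4),

$$\limsup_{n\to\infty}\ \mathbb E\,\delta_n\le1-e^{-b/\ell}+\varepsilon(\ell).$$

For $s\in(0,1)$ and $L=\ln\frac1{1-s}$, we also have $\limsup_n\Pr(\delta_n\ge s)\le(b/\ell+\varepsilon_L(\ell))/L$.

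*Proof:* We have $\delta\le1-e^{-g_L(\delta)}+e^{-L}$ on $[0,1]$. Apply Jensen's inequality and (8), and take $\varepsilon(\ell)=\inf_L(\varepsilon_L(\ell)+e^{-L})$. The second statement follows from (8) by Markov's inequality. □

For bounded $b$, inequality (9) shows that the median of $\delta_n$ is $O(1/\ell)$. This is the rate found in [2] for the 1-NN classifier.

## IV. Tightness of the bound

We now show that any prescribed level of protection $s(x)$ can be obtained at the cost given by Theorem 8, for every distribution with LID $\ell$. In this section $X_i\sim\mu$, there are two classes, and $Y_i=c$ with probability $\eta$, independently of $X_i$. The construction combines a random covering of the sample, as in [23], with a random table of labels, as in [24].

### A. A matching learner

**Theorem 10:** Let $s:\mathbb R^d\to[0,1)$ be uniformly continuous, with $\sup s<1$. There is a learner whose expected training error tends to 0, whose memory is

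$$b=\ell\int\ln\frac1{1-s}\,d\mu+\frac3\eta,$$

and for which a test point $X\sim\mu$ satisfies $\limsup_n\mathbb E\,(s(X)-\delta_n(X))_+\le2/\ell$.

*Proof:* Let $\rho=1-s$ and $B_z=B(z,\rho(z)v_n(z))$. By Lemma 7a), b) and uniform continuity, there are $\epsilon_n\to0^+$ such that

$$\kappa_0(x,z)=\frac{\mathbf 1\{z\in G_n,\ x\in B_z\}}{(1+\epsilon_n)\,\mu(B_z)}$$

satisfies $\int\kappa_0(x,z)\,\mu(dz)\le1$ for every $x$. Its double integral tends to 1. For each $x$, add a multiple of $\mathbf 1_{G_n}(z)$ to obtain a probability density $\kappa(x,\cdot)$ with respect to $\mu$. Then

$$\kappa(x,z)\le(1+o(1))\,\eta n\,\rho(z)^{-\ell},\qquad\int\kappa(x,z)\,\mu(dx)\le1+o(1).\tag{12}$$

For each of the $m$ examples of class $c$, independently draw a center $Z_i$ from $\kappa(X_i,\cdot)$. Take a grid so fine that, with probability tending to 1, no cell contains two examples. This is possible because $\mu$ has no atoms. Give each occupied cell the label of its first example, and give every other cell an independent fair label.

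The classifier predicts $c$ exactly at those points of $\bigcup_iB_{Z_i}$ whose cell has label $c$. Since $\Pr(X_i\notin B_{Z_i})=o(1)$, its expected training error tends to 0.

*Robustness.* Let $x\in G_n$ and $0<r<s(x)$. If $\delta_n(x)<r$, then some center satisfies

$$\|x-Z_i\|\le(r+\rho(x)+o(1))\max\{v_n(x),v_n(Z_i)\}.$$

By (12) and Lemma 7a), b), this has probability at most $2(r+\rho(x))^\ell+o(1)$. Integrating over $r$ gives $\mathbb E(s(x)-\delta_n(x))_+\le2/(\ell+1)+o(1)$.

*Memory.* The model consists of $m$, the centers in random order, and the cell labels. We bound its information by its mean divergence from a fixed law, under which $m$ is uniform, the centers are i.i.d. from $\mu$, and all labels are fair. The value of $m$ contributes $\ln(n+1)$, and the labels contribute at most $n\ln2$.

Given the data, the density of the list of centers is $1/m!$ times the permanent of the matrix $\kappa(X_i,Z_j)$. The permanent is at most $\prod_j\sum_i\kappa(X_i,Z_j)$. Given the labels, $X_i$ is independent of $Z_j$ for $i\ne j$. So (12) and Jensen's inequality give

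$$\mathbb E\Big[\ln\sum_i\kappa(X_i,Z_j)\ \Big|\ m,Z_j\Big]\le\ell\ln\frac1{\rho(Z_j)}+\ln(\eta n+m)+o(1).$$

Now use $m!\ge(m/e)^m$ and $m\ln(1+\eta n/m)\le\eta n$. The centers contribute at most $\eta n\,(\ell\int\ln(1/\rho)\,d\mu+2)+o(n)$. Since $2+(\ln2)/\eta\le3/\eta$, the memory bound follows. □

A constant $s$ shows that the mean $1-e^{-b/\ell}$ in Corollary 9 is attained to within $5/(\eta\ell)$, for every $b\ge3/\eta$.

### B. The attainable distributions

Fix $\eta\in(0,1)$ and $\beta\in[0,\infty)$, and for each $\ell$ fix any distribution $\mu_\ell$ with LID $\ell$. Call a law $\nu$ on $[0,1]$ *attainable* if there are learners with vanishing training error and memory at most $\beta\ell+o(\ell)$ such that

$$\lim_{\ell\to\infty}\limsup_{n\to\infty}W_1(\text{law of }\delta_n,\ \nu)=0,$$

where $W_1$ is the Wasserstein distance.

**Corollary 11:** A law $\nu$ is attainable if and only if $\int\ln\frac1{1-\delta}\,\nu(d\delta)\le\beta$.

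*Proof:* Necessity follows from (8) by letting $\ell\to\infty$ and then $L\to\infty$.

Conversely, let $\beta_\nu\le\beta$ be the value of the integral. Each $\mu_\ell$ has no atoms, and bounded Lipschitz functions are dense in $L^1(\mu_\ell)$. So there are functions $s_\ell$ as in Theorem 10 whose laws tend to $\nu$, with $\int\ln\frac1{1-s_\ell}\,d\mu_\ell\to\beta_\nu$.

For the resulting learners, every limit point $\nu'$ of the laws of $\delta_n$ stochastically dominates $\nu$. By (8), it also satisfies $\int\ln\frac1{1-\delta}\,d\nu'\le\beta_\nu$. The integrand is strictly increasing, so $\nu'=\nu$. □

## V. Conclusion

The link between intrinsic dimensionality and adversarial perturbation found in [2] extends to every classifier that fits its training data where classes overlap. The deciding quantity is the memory per example divided by the LID. When this ratio tends to zero, so does the relative perturbation needed by the attacker. When it does not, Corollary 11 describes exactly how much robustness is possible. For a deep network with $p$ weights of $w$ bits each, the mean relative perturbation is asymptotically at most

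$$1-2^{-pw/(\eta n\ell)},$$

whatever the architecture and training procedure.

The result has limits. As in [2], the sample size tends to infinity first, and our proof needs it to be more than exponential in $\ell$. The error term in (8) is not explicit, so for $b=o(\ell)$ we obtain the order of the typical perturbation from (9) but not its exact constant. We prove that small perturbations exist, without giving an efficient way to find them. Finally, Theorem 2 uses Euclidean geometry, and we do not settle the part of the conjecture in [2] that concerns other similarity measures.
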